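# An elementary proof of structural backward stability for the indefinite least squares problem with equality constraints

Claude

*Autonomous unpublished manuscript*

Mastronardi and Van Dooren showed that their antitriangular algorithm for the equality constrained indefinite least squares problem is structurally backward stable. If the algorithm runs to completion in standard floating point arithmetic, the computed solution satisfies the optimality conditions of a nearby problem with the same signature matrix and the same right-hand side in the constraint. It is the minimizer of that problem whenever the perturbation preserves definiteness. We give a simpler proof. The backward error analysis of a congruence, the symmetrization of a backward error and the matrix power series in the original argument are replaced by one residual estimate and one explicit correction, which consists of a rank-one update and a scaling of two blocks of rows.

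*Keywords*: indefinite least squares; equality constraints; backward stability; rank-one perturbation.

## 1. Introduction

Let $\Sigma=\mathrm{diag}\{I_p,-I_q\}$ and $m=p+q$. Given $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{\ell\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^\ell$, the indefinite least squares problem with equality constraints is

$$\min_x\ (b-Ax)^T\Sigma(b-Ax)\quad\text{subject to}\quad Bx=d. \tag{1.1}$$

Under the conditions

$$\operatorname{rank}B=\ell,\qquad A^T\Sigma A\ \text{is positive definite on}\ \operatorname{Ker}B, \tag{1.2}$$

it has exactly one minimizer (Bojanczyk *et al.*, 2003). This minimizer $x$, its signed residual $s=\Sigma(b-Ax)$ and a multiplier $\lambda$ form the unique solution of

$$\begin{bmatrix}0&0&B\\0&\Sigma&A\\B^T&A^T&0\end{bmatrix}\begin{bmatrix}\lambda\\s\\x\end{bmatrix}=\begin{bmatrix}d\\b\\0\end{bmatrix}. \tag{1.3}$$

Backward stable algorithms for the unconstrained problem were given by Chandrasekaran *et al.* (1998) and Xu (2004). Constraints were treated by Cox & Higham (1999) for $q=0$ and by Bojanczyk *et al.* (2003) in general, and Diao & Zhou (2019) estimated the backward error of a given approximate solution. Our subject is the main result of Mastronardi & Van Dooren (2015): the rounding errors of their algorithm can be attributed to $A$, $B$ and $b$, leaving $\Sigma$, $d$ and the form of (1.3) intact.

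Their proof, the only one we know for this algorithm, has three ingredients beyond the analysis of triangular systems. The first is a symmetric, block structured backward error for the orthogonal congruence applied to the matrix in (1.3). The second is a lemma, proved with a matrix power series, which takes any symmetric matrix near $\Sigma$ back to $\Sigma$ by a congruence near the identity. The third is a structured mapping theorem of Mackey *et al.* (2008), which makes the backward error of the solution phase symmetric.

The proof given here uses none of the three. The point is that $\Sigma$ need not be restored as a matrix, because only one vector equation has to be repaired. Textbook error bounds give nearby data and a vector $s$ that satisfy the first and last equations of (1.3) exactly, with a residual $r$ close to $\Sigma s$. We split the discrepancy as

$$r-\Sigma s=\tau s+h,\qquad h\perp s.$$

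A rank-one update removes $h$ without affecting $A^Ts$. The term $\tau s$ changes $\Sigma$ into the diagonal matrix $\Sigma+\tau I$, and this is only a rescaling of rows.

We keep two ideas of Mastronardi & Van Dooren (2015): exploiting the block of the transformed residual that is exactly zero, and correcting the data by a matrix near the identity. Rank-one backward perturbations go back to Rigal & Gaches (1967) and, for least squares, to Stewart (1977). For $q=0$, the equation solved by our correction is the secant equation in product form (cf. Brodlie *et al.*, 1973).

Section 2 lists the standard error bounds that we use, and Section 3 recalls the algorithm. The theorem is proved in Section 4, and Section 5 concludes. The appendix constructs the correction and gives two examples, not needed for the proof, that explain the form of the statement.

## 2. Background

### 2.1 *Definitions and notation*

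All norms are 2-norms, and computed quantities carry a hat. A square matrix is antitriangular if reversing the order of its columns makes it triangular. Blocks may be empty.

We use the standard model of floating point arithmetic with unit roundoff $u$, without underflow or overflow. The symbol $\epsilon$ stands for $u$ times a factor that is bounded by a polynomial in $m$ and $n$ and does not depend on the data. The factor may change between occurrences, and $u$ is assumed small enough that every $\epsilon$ is at most $1/2$. For matrices and vectors we write

$$C'\approx C\quad\text{if}\quad\|C'-C\|\le\epsilon\|C\|.$$

This relation can be reversed, chained a fixed number of times and applied block by block. It is preserved by orthogonal factors. If $E\approx I$, then $E^{-1}\approx I$, $EC\approx C$ and $CE\approx C$. For vectors,

$$v'\approx v\quad\Longrightarrow\quad v'=Ev\ \text{ with }\ E\approx I, \tag{2.1}$$

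since we can take $E=I+(v'-v)v^T/v^Tv$, or $E=I$ if $v=0$.

### 2.2 *Rounding errors*

We need three standard facts from Higham (2002).

**(R1)** *Products and differences* (Sections 2.2 and 3.5). We have $fl(v-w)\approx v-w$, $fl(Cv)=C'v$ with $C'\approx C$, and $\|fl(CF)-CF\|\le\epsilon\|C\|\|F\|$.

**(R2)** *Orthogonal transformations* (Sections 19.3 and 19.6). A computed sequence of Householder or Givens transformations has an exactly orthogonal counterpart $H$, whose factors act on the same coordinates as the computed ones. Applying the sequence, or its transpose, to any $C$ gives a result $\approx HC$, or $\approx H^TC$, respectively. This includes the matrix being reduced, with the annihilated entries set to zero.

**(R3)** *Linear systems* (Theorems 8.5, 10.3 and 10.4). Suppose that $Cy=f$ is solved without breakdown, by substitution if $C$ is (anti)triangular or by Cholesky factorization if $C$ is symmetric. Then $C'\hat y=f$ for some $C'\approx C$. In the first case $C'$ is nonsingular. In the second it need not be symmetric.

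## 3. Solution of the augmented linear system

We restate the algorithm of Mastronardi & Van Dooren (2015, Section 3) in compact notation. Assume (1.2) and let $k=n-\ell$, so that $k\le p$.

**Step 1. Elimination of the constraint.** Compute an orthogonal $Q$ and an antitriangular $Y_1$ of order $\ell$ with

$$BQ=[\,0\ \ Y_1\,],\qquad AQ=[\,A_1\ \ A_2\,],$$

where $A_1$ has $k$ columns.

**Step 2. Reduction of $A_1$.** Reduce the first $p$ rows of $A_1$ to antitriangular form with an orthogonal $Q_p$. Then annihilate the last $q$ rows against the first $k$ with an orthogonal $U=[U_{ij}]_{i,j=1}^2$ of order $k+q$. This gives

$$A_1=P\begin{bmatrix}Y_2\\0\end{bmatrix}=VY_2,\qquad P=[\,V\ \ W\,]=\begin{bmatrix}Q_p&0\\0&I_q\end{bmatrix}\begin{bmatrix}U_{11}&0&U_{12}\\0&I_{p-k}&0\\U_{21}&0&U_{22}\end{bmatrix}, \tag{3.1}$$

with $Y_2$ antitriangular of order $k$. The first factor of $P$ commutes with $\Sigma$. Hence, with $X_{ij}=U_{1i}^TU_{1j}-U_{2i}^TU_{2j}$,

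$$Z:=P^T\Sigma W=\begin{bmatrix}Z_1\\Z_2\end{bmatrix},\qquad Z_1=[\,0\ \ X_{12}\,],\qquad Z_2=\mathrm{diag}\{I_{p-k},X_{22}\}. \tag{3.2}$$

Form $X_{12}$ and $X_{22}$ from $U$.

**Step 3. Substitution.** Partition $c$ below like $Z$, and obtain $x_2$, $c$, $z$ and $x_1$ in turn from

$$Y_1x_2=d,\qquad c=P^T(b-A_2x_2),\qquad Z_2z=c_2,\qquad Y_2x_1=c_1-Z_1z. \tag{3.3}$$

The third equation is solved with the Cholesky factorization of $-X_{22}$. Return

$$x=Q\begin{bmatrix}x_1\\x_2\end{bmatrix},\qquad s=P\begin{bmatrix}0\\z\end{bmatrix}=Wz. \tag{3.4}$$

There is no breakdown in exact arithmetic. Indeed, by (1.2), $Y_1$ is nonsingular and $A_1^T\Sigma A_1=Y_2^T(I-2U_{21}^TU_{21})Y_2$ is positive definite. Thus $Y_2$ is nonsingular and $\|U_{21}\|^2<1/2$. Since $U_{22}U_{22}^T=I-U_{21}U_{21}^T$, the singular values of $U_{22}$ exceed $1/\sqrt2$, and $X_{22}=I-2U_{22}^TU_{22}$ is negative definite.

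REMARK 3.1 For $q>k$, Mastronardi and Van Dooren also give a variant that first reduces the last $q$ rows of $A_1$ by an orthogonal $Q_q$. The first factor of $P$ is then $\mathrm{diag}\{Q_p,Q_q\}$, the order of $U$ is $2k$, and

$$Z_1=[\,0\ \ X_{12}\ \ 0\,],\qquad Z_2=\mathrm{diag}\{I_{p-k},X_{22},-I_{q-k}\}.$$

Section 4 applies to this variant without change.

## 4. Stability

THEOREM 4.1 Suppose that the algorithm of Section 3 runs to completion in the arithmetic of Section 2.1 and returns $\hat x$ and $\hat s$. Then there exist

$$\tilde A\approx A,\qquad\tilde B\approx B,\qquad\tilde b\approx b,\qquad\tilde s\approx\hat s$$

and a vector $\tilde\lambda$ such that $\tilde B$ has full row rank and

$$\begin{bmatrix}0&0&\tilde B\\0&\Sigma&\tilde A\\\tilde B^T&\tilde A^T&0\end{bmatrix}\begin{bmatrix}\tilde\lambda\\\tilde s\\\hat x\end{bmatrix}=\begin{bmatrix}d\\\tilde b\\0\end{bmatrix}. \tag{4.1}$$

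In particular, if (1.2) still holds for $\tilde A$ and $\tilde B$, then $\hat x$ is the unique minimizer of (1.1) for the data $(\tilde A,\tilde B,\Sigma,\tilde b,d)$.

*Proof.* Let $Q$ and $P=[\,V\ \ W\,]$ be the exactly orthogonal matrices provided by (R2), and let $Z=P^T\Sigma W$. The matrix $P$ has the product form in (3.1) with $\hat U\approx U$, so (3.2) holds for it. Since $Z$ has orthonormal columns, (R1) and (R2) give

$$[\,0\ \ \hat Y_1\,]\approx BQ,\qquad[\,V\hat Y_2\ \ \hat A_2\,]\approx[\,\hat A_1\ \ \hat A_2\,]\approx AQ,\qquad\hat Z\approx Z. \tag{4.2}$$

By (R1)–(R3) and (2.1), the computed version of (3.3) is

$$Y_1'\hat x_2=d,\qquad P\hat c=E(b-A_2'\hat x_2),\qquad Z_2'\hat z=\hat c_2,\qquad FY_2'\hat x_1=\hat c_1-Z_1'\hat z. \tag{4.3}$$

Here each primed matrix is $\approx$ the corresponding computed one, and $E,F\approx I$ account for the two subtractions and the application of $P^T$. In the same way, (3.4) gives

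$$\begin{bmatrix}\hat x_1\\\hat x_2\end{bmatrix}=S\hat x\ \text{ with }\ S\approx Q^T,\qquad s':=W\hat z\approx\hat s.$$

Define

$$\tilde B=[\,0\ \ Y_1'\,]S,\qquad A'=[\,VFY_2'\ \ EA_2'\,]S,\qquad b'=Eb,\qquad\tilde\lambda=-(Y_1')^{-T}(EA_2')^Ts'.$$

Then $\tilde B$ has full row rank and $b'\approx b$, while (4.2) shows that $\tilde B\approx B$ and $A'\approx A$. From $Y_1'\hat x_2=d$ and $V^Ts'=0$ we obtain

$$\tilde B\hat x=d,\qquad\tilde B^T\tilde\lambda+A'^Ts'=0. \tag{4.4}$$

By (4.3), the residual of $\hat x$ is

$$r:=b'-A'\hat x=P\hat c-VFY_2'\hat x_1=PZ'\hat z,\qquad\text{where }\ Z'=\begin{bmatrix}Z_1'\\Z_2'\end{bmatrix}\approx Z.$$

On the other hand, $\Sigma s'=PZ\hat z$. Therefore

$$\|r-\Sigma s'\|\le\epsilon\|\hat z\|=\epsilon\|s'\|. \tag{4.5}$$

From (4.5), Lemma A.1 below constructs a matrix $T\approx I$ with $T^T\Sigma Tr=s'$. Put

$$\tilde A=TA',\qquad\tilde b=Tb',\qquad\tilde s=\Sigma Tr=T^{-T}s'\approx\hat s.$$

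Then $\tilde b-\tilde A\hat x=Tr=\Sigma\tilde s$ and $\tilde A^T\tilde s=A'^Ts'$. Together with (4.4), this is (4.1). $\square$

No condition number enters the bounds, and the data need not be scaled. As in the original analysis, the backward error is established for the augmented system, and nothing is claimed about a computed multiplier. Definiteness is used only to identify the stationary point as a minimizer. It is automatic unless $(A,B)$ lies within relative distance $\epsilon$ of a pair violating (1.2).

The proof gives $\tilde s=(T^{-T}W)\hat z$, so the computed coordinates $\hat z$ are exact in a slightly corrected basis. The original argument also relates the computed residual to the nearby problem in this way, since it builds its correction into the transformation matrix. The returned vector $\hat s$ itself can be made exact as well.

COROLLARY 4.2 Under the assumptions of Theorem 4.1, one can have $\tilde s=\hat s$ in (4.1) if the requirement $\tilde b\approx b$ is replaced by $\|\tilde b-b\|\le\epsilon(\|b\|+\|\hat s\|)$.

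*Proof.* By (2.1), $\tilde s=N\hat s$ with $N\approx I$. Replace $\tilde s$, $\tilde A$ and $\tilde b$ in (4.1) by $\hat s$, $N^T\tilde A$ and $N^T\tilde b+(\Sigma-N^T\Sigma N)\hat s$. $\square$

REMARK 4.3 The term $\|\hat s\|$ in the corollary cannot be dropped, for this or any other algorithm (Appendix A.2). Also, Mastronardi & Van Dooren (2015, Section 4) list the perturbed data as $(\tilde A,\tilde B,\Sigma,\tilde b,d)$, as we do, but the closing sentence of that section names $b$ as unperturbed. We read this as a misprint for $d$, since the result is false with $b$ fixed (Appendix A.3).

## 5. Conclusions

The structural backward stability of the algorithm follows from the exact relations (4.4) and the single inequality (4.5). These come directly from the standard error bounds for products, orthogonal transformations and linear systems. No backward error has to be symmetric, and the only square roots needed to restore the structure are those of the two numbers $1\pm\tau$.

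## Appendix

### A.1 *Residual correction lemma*

LEMMA A.1 Let $r,s\in\mathbb R^m$ satisfy $\|r-\Sigma s\|\le\eta\|s\|$ with $0\le\eta\le1/2$. Then there is a matrix $T$ with $T^T\Sigma Tr=s$ and $\|T-I\|\le4\eta$.

*Proof.* If $s=0$, then $r=0$ and we take $T=I$. Otherwise $\|r\|\ge\|s\|/2>0$. Write $r-\Sigma s=\tau s+h$ with $h^Ts=0$, so that $|\tau|\le\eta$ and $\|h\|\le\eta\|s\|\le2\eta\|r\|$. Set

$$D=\mathrm{diag}\{\sqrt{1+\tau}\,I_p,\ \sqrt{1-\tau}\,I_q\},\qquad G=I-\frac{hr^T}{r^Tr},\qquad T=D^{-1}G.$$

Then $Gr=(\Sigma+\tau I)s=D\Sigma Ds$ and $G^Ts=s$. Hence $\Sigma Tr=Ds$ and $T^T\Sigma Tr=G^Ts=s$. Finally, $\|D^{-1}-I\|\le\eta$ and $\|G-I\|\le2\eta$, so $\|T-I\|\le\eta+2\eta(1+\eta)\le4\eta$. $\square$

### A.2 *The returned residual cannot always be exact with $\tilde b\approx b$*

In both examples the arithmetic is binary, $u\to0$, $p=q=n=1$, and

$$A=(a_1,a_2)^T=(1+\delta,\,1-\delta)^T,$$

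where $\delta\gg u$ is a power of two. There is no constraint. One can be added by appending a zero column to $A$ and taking $B=[\,0\ \ 1\,]$ and $d=0$, since restriction to $\operatorname{Ker}\tilde B$ turns a nearby constrained problem into a nearby unconstrained one.

Let $\delta$ be the largest power of two with $4\delta^3\le u$, and let $b=\Sigma A$. For any data of these dimensions, eliminating $x$ from (1.3) gives

$$(a_1+a_2)(s_1+s_2)=(a_1-a_2)(s_2-s_1)=a_2b_1-a_1b_2.$$

Every problem within $O(u)$ of ours therefore has

$$\tilde s_1+\tilde s_2=1-\delta^2+O(u),\qquad|\tilde s_1|,|\tilde s_2|\ge\frac1{4\delta}.$$

Floating point numbers of this size are integer multiples of $u/(2\delta)$, and hence of $2\delta^2$. The number $1-\delta^2+O(u)$ is not such a multiple, because $u=o(\delta^2)$. Thus none of these problems has a floating point vector as its signed residual.

### A.3 *The vector $b$ must be perturbed*

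Now let $b=(1,1)^T$. As Grcar (2011) observed, the solution is then $1/(a_1+a_2)$. Perturbing only $A$, by $O(u)$, therefore gives the solution $1/2+O(u)$.

Take $\delta$ within a factor of two of $u^{2/3}$. Run the algorithm with the Givens rotation whose first column is $(\gamma,\sigma)^T=A/\|A\|$, rounding each operation separately. The exact quantities are

$$c_2=\gamma-\sigma,\qquad X_{22}=\sigma^2-\gamma^2,\qquad z=c_2/X_{22}=-1/\sqrt2+O(\delta^2).$$

Both $\hat c_2$ and $\hat X_{22}$ have magnitude of order $\delta$. They are differences of floating point numbers larger than $1/4$, and so are integer multiples of $u/2$. Their quotient is thus a fraction $i/j$ with integers $i,j=O(u^{-1/3})$.

Since $|2i^2-j^2|\ge1$, this fraction differs from $-1/\sqrt2$ by at least a constant times $u^{2/3}$. As $\hat z=i/j+O(u)$ and $\delta^2=o(u)$, the same is true of $|\hat z-z|$. Finally,

$$\hat x-\tfrac12=-\frac{X_{12}}{Y_2}(\hat z-z)+O(u),\qquad\left|\frac{X_{12}}{Y_2}\right|\to\frac1{\sqrt2}.$$

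Hence $\hat x$ is not $1/2+O(u)$, and no $O(u)$ perturbation of $A$ alone accounts for it.
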